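# Minimax Regret for Adaptive LQG Control without a Stability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown, partially observed linear system with Gaussian noise and quadratic cost. Existing regret bounds grow polynomially with the memory of the system, so they become vacuous when a pole is close to the unit circle. We remove this dependence. For a system of order at most $d$ with $m\le d$ inputs and outputs, and an initial loop of bounded $H_\infty$ gain, a polynomial-time algorithm has regret $\tilde O(m\sqrt{dT}+m^2d)$ over $T$ rounds. No stability margin is assumed for the plant, the initial loop, the Kalman filter or the optimal controller. The algorithm keeps learning a one-step predictor of the output and feeds back its residual. We prove a lower bound of $\Omega(m\sqrt{dT})$ for $T=\Omega(d^3)$, which determines the minimax regret up to logarithmic factors. We also show that a polynomial dependence on the gain is unavoidable.

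## 1 Introduction

Linear quadratic Gaussian (LQG) control is the basic model for acting on a system whose state is hidden. When the system is unknown, regret $\tilde O(\sqrt T)$ is attainable [11, 18, 20]. These results rely on exponential forgetting: inputs older than some memory length are treated as having no effect. That length is roughly $1/(1-\rho)$ for a system of spectral radius $\rho$, and it enters the regret polynomially. One slow mode can therefore make the bounds trivial, even for a system with two states.

For prediction, much of this dependence has been removed. Spectral filtering and its successors give guarantees that do not involve $1/(1-\rho)$ [7, 8, 15, 16]. For identification in mean square, Lee [12] obtained rates governed by the order of the system. This leaves the corresponding question for control:

> Can an unknown, partially observed system be controlled with $\sqrt T$ regret at a price that depends on its order and not on its memory? If so, what is the optimal dependence on the order?

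To our knowledge, no sublinear bound of this kind was known. The obstacle is that a model error can be tiny in mean square and still destabilize a feedback loop. We therefore use the identified model only to plan a response to the noise. The noise itself is estimated by an online predictor that keeps adapting inside the loop.

Our **contributions** are the following.

- We give a polynomial-time algorithm with regret $\tilde O(m\sqrt{dT}+m^2d)$ against the optimal controller that knows the system (Theorem 1). The hidden factor is polynomial in $\log(mT)$ and in a bound $\kappa$ on the gains. No controllability, observability or persistent excitation constant appears.
- We prove that every algorithm has regret $\Omega(m\sqrt{dT})$ when $T=\Omega(d^3)$, already for $\kappa=2$ (Theorem 2).
- We prove a lower bound $\Omega(\kappa\sqrt T)$ for scalar first-order systems whose uncontrolled cost per round is at most $2$ (Theorem 2). So the gain assumption cannot be replaced by a bound on that cost.

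**Notations:** A *filter* is a matrix power series $F(z)=\sum_{j\ge0}F_jz^j$. It acts by $(Fs)_t=\sum_jF_js_{t-j}$ on sequences that vanish for $t\le0$. Its *gain* is $\|F\|_\infty=\sup_{|z|<1}\|F(z)\|$. It has *order at most $d$* if $F_j=CA^{j-1}B$ for all $j\ge1$, for some matrices with $A$ of size $d\times d$.

The bold letter $\mathbf F$ is the block Toeplitz matrix of this action over $T$ rounds, so $\|\mathbf F\|\le\|F\|_\infty$. A matrix with one block row and one block column per round is *causal* if it is block lower triangular. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a sequence, $\|s\|^2=\sum_{t\le T}\|s_t\|^2$.

## 2 Preliminaries

**Adaptive LQG control.** We write the plant in innovations form,
$$x_{t+1}=Ax_t+Bu_t+Ee_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0,\tag{1}$$
where $u_t,y_t\in\mathbb R^m$ and the $e_t\sim\mathcal N(0,\Sigma)$ are independent. Section 4.3 recalls how the model with separate process and observation noise takes this form. The matrices $A,B,C,E,\Sigma$ are unknown.

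A policy chooses $u_t$ from $y_1,\dots,y_t$ and its own randomness. Its regret is
$$\mathcal R_T=\mathbb E\big[\|y\|^2+\|u\|^2\big]-J_T^*,$$
where $J_T^*$ is the least expected cost of any policy that knows the plant. Since the plant starts at rest, $J_T^*$ is at most $T$ times the optimal steady-state cost. Our upper bound thus also holds against that more common benchmark.

As in [19, 20], the learner is given an initial controller. Here it is a filter $K$, and one may take $K=0$ when the plant is stable. Writing $u=Ky+v$, we regard $v$ as the action and obtain
$$y=Gv+He,\qquad G_0=0,\quad H_0=I,$$
for unknown filters $G,H$. The joint signal $s_t=(y_t,v_t)$ satisfies $s=L(e,v)$, where
$$L=\begin{pmatrix}H&G\\0&I\end{pmatrix},\qquad W:=L^{-1}=\begin{pmatrix}H^{-1}&-H^{-1}G\\0&I\end{pmatrix}.$$
Let $F_j$ be minus the first $m$ rows of $W_j$. Under every policy,
$$y_t=\sum_{j=1}^{t-1}F_js_{t-j}+e_t.\tag{2}$$

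**Planning with a known model.** We have $(y,u)=\mathcal Gv+\mathcal He$, where
$$\mathcal G=\begin{pmatrix}\mathbf G\\ I+\mathbf K\mathbf G\end{pmatrix},\qquad \mathcal H=\begin{pmatrix}\mathbf H\\ \mathbf K\mathbf H\end{pmatrix}.$$
For any causal matrices $\mathbf G,\mathbf H$, Toeplitz or not, define
$$\mathbf M(\mathbf G,\mathbf H)=\operatorname*{arg\,min}_{\mathbf M\text{ causal}}\|\mathcal H+\mathcal G\mathbf M\|_F^2.\tag{3}$$
This is the finite-horizon form of the classical Wiener–Hopf design [21]. Let $\mathbf M^*$ be its value at the true system. A policy that knows the system can recover $e_t$ from (2), and Lemma 2 shows that $v=\mathbf M^*e$ is optimal.

**The risk of a fixed model.** Let $m=1$ and $K=0$. A controller built on a model $\hat G$ plays $u=Q(y-\hat Gu)$ for a stable rational filter $Q$. This gives $(1-Q(G-\hat G))u=QHe$. Suppose that $Q(1)=1$ and
$$G-\hat G=\frac{2az}{1-(1-a)z},\qquad 0<a<1 .$$
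This error has gain $2$, and its squared coefficients sum to at most $4a$. Yet $1-Q(G-\hat G)$ equals $1$ at $z=0$ and $-1$ at $z=1$. It has a zero inside the unit disc, so the loop is unstable however small $a$ is.

## 3 The Res-LQG Algorithm

Algorithm 1 explores with white noise, fits a model and solves (3) once. It then drives the resulting plan by the residuals $\hat e_t$ of an online predictor. The predictor is trained by gradient descent with a separate step size for each lag.

> **Algorithm 1: Res-LQG**
>
> **Required:** $d$, a power of two $n$, and $\eta,\nu,\Gamma>0$. Put $N=mn$. If $3N>T$, play $v=0$ throughout.
>
> 1. For $t\le3N$, play independent $v_t=\xi_t\sim\mathcal N(0,I)$.
> 2. Obtain $\hat{\mathbf G},\hat{\mathbf H}$ and $(\hat F_j)_{1\le j<T}$ from Algorithm 2. Set $\hat{\mathbf M}=\mathbf M(\hat{\mathbf G},\hat{\mathbf H})$.
> 3. For $t=3N+1,\dots,T$:
>    - Observe $y_t$ and set $\hat e_t=y_t-\sum_{j=1}^{t-1}\hat F_js_{t-j}$.
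>    - Let $v_t$ be the projection of $\sum_{i=3N+1}^t\hat{\mathbf M}_{ti}\hat e_i$ onto the ball $\{\|v\|^2\le\Gamma mT\}$. Play $u_t=(Ky)_t+v_t$.
>    - For $1\le j<t$, update $\hat F_j\leftarrow\hat F_j+\dfrac{\eta}{n+j}\,\hat e_ts_{t-j}^\top$.

Algorithm 2 estimates the covariance that $s$ would have if exploration continued for all $T$ rounds, and then factors it. Its second step is the multiscale Hankel approximation of Lee [12], applied here to autocovariances.

> **Algorithm 2: Model fitting**
>
> 1. For $0\le j<2n$, set $\hat R_j=N^{-1}\sum_{t=1}^Ns_{t+j}s_t^\top$.
> 2. For $\ell=1,2,4,\dots,n$, truncate the singular value decomposition of $[\hat R_{i+k-1}]_{i,k=1}^{\ell}$ to rank at most $d$. For $\ell/2<j\le\ell$, let $\tilde R_j$ be the average of the $j$ blocks of the result with $i+k-1=j$. Put $\tilde R_0=\hat R_0$, and $\tilde R_j=0$ for $j>n$.
> 3. Form the symmetric $T\times T$ block matrix whose $(t+j,t)$ block is $\tilde R_j$. Clip its eigenvalues to $[1/\nu,\nu]$ to obtain $\hat{\mathbf S}$.
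> 4. Factor $\hat{\mathbf S}=\hat{\mathbf L}\hat{\mathbf D}\hat{\mathbf L}^\top$, with $\hat{\mathbf D}$ block diagonal and $\hat{\mathbf L}$ causal with identity diagonal blocks. Let $\hat{\mathbf H},\hat{\mathbf G}$ be the submatrices of $\hat{\mathbf L}$ in the positions that $\mathbf H,\mathbf G$ occupy in $\mathbf L$.
> 5. For $1\le j\le n$, average the blocks $(t+j,t)$ of $\hat{\mathbf W}=\hat{\mathbf L}^{-1}$ over $t$, and let $\hat F_j$ be minus the first $m$ rows of this average. Put $\hat F_j=0$ for $j>n$.

The dominant cost is a constant number of factorizations of matrices of size $O(mT)$. Each later round takes $O(m^2T)$ arithmetic operations.

## 4 Regret Analysis

**More notations.** Let $T\ge2$ and $\Lambda=\kappa\log(2mT)$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. In the lemmas, $c$ does not depend on the choice of $n$ or $\Gamma$. We fix $\nu=4\kappa^5$. All proofs are in the appendices.

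### 4.1 Upper Bound

The learner knows $T$ and numbers $d\ge m$ and $\kappa\ge2$ for which the following hold.

**H1.** The filter $(H\ \ G)$ has order at most $d$.

**H2.** The filters $G$, $H$, $H^{-1}$ and $K$ have gain at most $\kappa$, and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

H1 holds if $d$ is at least the order of the plant plus that of $K$. H2 allows poles arbitrarily close to the unit circle, at arbitrary angles. The following standard inequality is our only substitute for exponential forgetting.

**Lemma 1.** *A filter $X$ of order at most $d$ satisfies $\sum_jj\|X_j\|_F^2\le d\|X\|_\infty^2$. Under H1–H2, this sum is $\lesssim d$ for both $X=L$ and $X=W$.*

The next lemma shows that the plan is insensitive to model errors that are small in mean square. They need not be small in operator norm.

**Lemma 2.** *Assume H2.*

*(a) Every policy of finite expected cost has $\mathcal R_T=\mathbb E\|\mathcal G(v-\mathbf M^*e)\|^2$.*

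*(b) Let $\hat{\mathbf G},\hat{\mathbf H}$ be causal with operator norms at most $\nu$, and let $\hat{\mathbf M}=\mathbf M(\hat{\mathbf G},\hat{\mathbf H})$. Then $\|\mathbf M^*\|,\|\hat{\mathbf M}\|\lesssim1$ and*
$$\|\hat{\mathbf M}-\mathbf M^*\|_F\lesssim\|\hat{\mathbf G}-\mathbf G\|_F+\|\hat{\mathbf H}-\mathbf H\|_F.$$

**Lemma 3.** *Assume H1–H2 and $3N\le T$. Algorithm 2 always gives $\|\hat{\mathbf L}\|\le\nu$. With probability at least $1-T^{-4}$, its output satisfies*
$$\|\hat{\mathbf L}-\mathbf L\|_F^2\lesssim\frac{dT}{n},\qquad \sum_{j=1}^{T-1}(n+j)\|\hat F_j-F_j\|_F^2\lesssim d.$$

We now fix the parameters. For a sufficiently large absolute constant $c_0$, let
$$\Gamma=\Lambda^{c_0},\qquad n=\text{the least power of two}\ \ge\max\Big\{\Gamma d,\frac{\sqrt{dT}}m\Big\},\qquad \eta=\frac d{m^2n}.\tag{4}$$
The central step is that the residuals track the innovations, although they are fed back into the data on which the predictor learns.

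**Lemma 4.** *Assume H1–H2, (4) and $3N\le T$. With probability at least $1-3T^{-4}$, the event of Lemma 3 holds, the projection in Algorithm 1 is never active, and*
$$\sum_{t>3N}\|\hat e_t-e_t\|^2\lesssim m^2n.$$

**Theorem 1.** *Assume H1–H2. There is an absolute constant $c$ such that Algorithm 1, with the parameters (4), has*
$$\mathcal R_T\le\big(\kappa\log(2mT)\big)^{c}\,\big(m\sqrt{dT}+m^2d\big).$$

The bound is uniform over all time constants, including those longer than the exploration phase or the horizon.

### 4.2 Lower Bounds

**Theorem 2.** *There are absolute constants $c_1>0$ and $c_2\ge1$ such that the following hold for every policy, with $K=0$ and $\Sigma=I$.*

*(a) If $d\ge m$ and $T\ge c_2d^3$, some system satisfying H1–H2 with $\kappa=2$ has $\mathcal R_T\ge c_1m\sqrt{dT}$.*

*(b) If $3\le\kappa\le\sqrt T$, some system satisfying H1–H2 with $d=m=1$ has $\mathcal R_T\ge c_1\kappa\sqrt T$. For this system, the policy $u=0$ has expected cost at most $2T$.*

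Part (b) gives linear regret at $\kappa=\sqrt T$. For the next statement, note that $T\ge d^3$ implies $m^2d\le m\sqrt{dT}$.

**Corollary 1.** *Fix $\kappa\ge2$. For $d\ge m$ and $T\ge c_2d^3$, the minimax regret over H1–H2 is $m\sqrt{dT}$ up to a factor polylogarithmic in $T$. This rate is attained in polynomial time.*

### 4.3 Checking H2 for State-Space Models

Consider $h_{t+1}=Ah_t+Bu_t+\omega_t$ and $y_t=Ch_t+\zeta_t$. Here $A$ is stable, and $\omega,\zeta$ are independent white Gaussian noises with $\operatorname{Cov}(\zeta_t)\succ0$. As in [16], let $h_1$ be centered Gaussian with the steady-state error covariance of the Kalman filter.

Classical filtering theory [9] then puts the system in the form (1). The filter $H^{-1}$ is stable, and $H\Sigma H^*$ equals the stationary spectral density $S$ of the uncontrolled output.

**Lemma 5.** *If $\|G\|_\infty\le\kappa$ and $\kappa^{-1}I\preceq S\preceq\kappa I$ on the unit circle, then H2 holds with $K=0$.*

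The lower bound on $S$ follows from $\operatorname{Cov}(\zeta_t)\succeq\kappa^{-1}I$. The other conditions bound the height of each resonance and leave its width free.

The plant need not be stable. Take the integrator $x_{t+1}=x_t+au_t+2ae_t$, $y_t=x_t+e_t$, with $K=-1$. Then
$$G=\frac{az}{1-(1-a)z},\qquad H=1+G,\qquad H^{-1}=1-\frac{az}{1-(1-2a)z}.$$
With $\Sigma=1$, H2 holds with $\kappa=2$ for every $a\in(0,1/2]$, while the memory is about $1/a$.

## 5 Comparison to Related Methods

**Comparison to adaptive LQG control.** Mania, Tu and Recht [14] show that the excess cost of certainty equivalence is quadratic in the parameter error. Simchowitz, Singh and Hazan [20] and Simchowitz [18] obtain $\tilde O(\sqrt T)$ regret for unknown systems, and allow more general costs and disturbances than we do. Lale et al. obtain $\tilde O(\sqrt T)$ [11] and polylogarithmic [10] regret under persistent excitation conditions. All of these bounds depend on a decay rate. Theorem 1 does not, and its dependence on the dimensions is optimal.

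**Comparison to earlier lower bounds.** Simchowitz and Foster [19] determine the optimal dimension dependence when the state is observed. Ziemann and Sandberg [22] prove $\sqrt T$ lower bounds that cover partially observed systems and grow with ill-conditioning. Our instances use a nearly vanishing input map, as in Cassel, Cohen and Koren [3], and we reduce regret to estimation as in [19]. A delayed echo in the noise makes all $\Theta(md)$ unknown coefficients matter to the controller.

**Comparison to long-memory methods.** The guarantees of [7, 8, 15, 16] concern prediction, and those of [12] concern prediction and identification. Brahmbhatt et al. [2] use spectral filters to control a known system. They improve the dependence of the running time on the margin, while the regret remains polynomial in its inverse.

**Comparison to classical adaptive control.** Keeping an adaptive predictor in the loop goes back to self-tuning regulators [1, 6] and appears in adaptive internal model control [5]. Our update is the least-mean-squares rule, analyzed with its usual potential [4]. Lag-dependent step sizes appear in [13]. What we add is the choice $\eta/(n+j)$, which matches Lemma 1, and a closed-loop analysis showing that it needs no decay rate.

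## 6 Conclusion

At bounded gain, the cost of learning to control a partially observed linear system is determined by its order and is independent of its memory. The minimax regret is $m\sqrt{dT}$ up to logarithmic factors once $T=\Omega(d^3)$.

We have not optimized the powers of $\kappa$ and $\log T$. The algorithm needs upper bounds on $d$ and $\kappa$, and a plant that is not stable needs an initial controller satisfying H2. Removing that controller remains open.

## A Proofs of Auxiliary Lemmas

H2 gives $\|L\|_\infty\le2\kappa$ and $\|W\|_\infty\le2\kappa^2$. We also use that a block Hankel matrix $[X_{i+k-1}]_{i,k}$ has operator norm at most $\|X\|_\infty$. Indeed, after its columns are reversed, it is a submatrix of the operator of convolution with $X$.

### A.1 Proof of Lemma 1

The infinite Hankel matrix $[X_{i+k-1}]_{i,k\ge1}$ has rank at most $d$ and norm at most $\|X\|_\infty$. Its squared Frobenius norm is $\sum_jj\|X_j\|_F^2$. This proves the first claim.

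By H1, $L=I+zC'(I-zA')^{-1}B'$ with $A'$ of size $d\times d$. Then $W=I-zC'(I-z(A'-B'C'))^{-1}B'$ also has order at most $d$. ∎

### A.2 Proof of Lemma 2

For any causal $\mathbf G$ we have $(-\mathbf K\ \ I)\,\mathcal G=I$. Hence
$$\|\mathcal Gv\|\ge\|v\|/(2\kappa)\quad\text{for all }v,\tag{5}$$
and the minimizer in (3) is unique. Its normal equations say that $\mathcal G^\top(\mathcal H+\mathcal G\mathbf M)$ is strictly block upper triangular.

**(a)** Put $\Phi=\mathcal H+\mathcal G\mathbf M^*$, so that $(y,u)=\Phi e+\mathcal G(v-\mathbf M^*e)$. The vector $(\mathcal G^\top\Phi e)_t$ is linear in $e_{t+1},\dots,e_T$. It is therefore centered and independent of $(v-\mathbf M^*e)_t$. The expected cost equals
$$\mathbb E\|\Phi e\|^2+\mathbb E\|\mathcal G(v-\mathbf M^*e)\|^2.$$
A policy that knows the system can make the second term zero, so the first term is $J_T^*$.

**(b)** Let $[X]_+$ be the causal part of a matrix $X$. Split the strictly lower triangle dyadically into $\lceil\log_2T\rceil$ levels. Each level consists of submatrices of $X$ with disjoint rows and disjoint columns, as does the block diagonal. This gives the classical bound
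$$\|[X]_+\|\le(1+\lceil\log_2T\rceil)\|X\|.$$

Cholesky factorization in reversed order gives $\mathcal G^\top\mathcal G=\mathbf Q^\top\mathbf Q$ with $\mathbf Q$ lower triangular. By (5), $\|\mathbf Q^{-1}\|\le2\kappa$. Up to a constant, the objective in (3) is $\|\mathbf Q\mathbf M+\mathbf Q^{-\top}\mathcal G^\top\mathcal H\|_F^2$. Multiplication by $\mathbf Q$ is a bijection on causal matrices, so
$$\mathbf M(\mathbf G,\mathbf H)=-\mathbf Q^{-1}\big[\mathbf Q^{-\top}\mathcal G^\top\mathcal H\big]_+ .$$
This applies to both the true and the estimated model, and proves the operator norm bounds.

Let $Y=\hat{\mathbf M}-\mathbf M^*$, which is causal. The two sets of normal equations give
$$\|\mathcal GY\|_F^2=\big\langle Y,\ \mathcal G^\top(\mathcal H+\mathcal G\hat{\mathbf M})-\hat{\mathcal G}^\top(\hat{\mathcal H}+\hat{\mathcal G}\hat{\mathbf M})\big\rangle .$$
The second argument equals
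$$(\mathcal G-\hat{\mathcal G})^\top(\hat{\mathcal H}+\hat{\mathcal G}\hat{\mathbf M})+\mathcal G^\top\big(\mathcal H-\hat{\mathcal H}+(\mathcal G-\hat{\mathcal G})\hat{\mathbf M}\big).$$
By the operator norm bounds, its Frobenius norm is $\lesssim\|\hat{\mathbf G}-\mathbf G\|_F+\|\hat{\mathbf H}-\mathbf H\|_F$. Cauchy–Schwarz and (5) finish the proof. ∎

### A.3 Proof of Lemma 3

Let $D=\operatorname{diag}(\Sigma,I)$ and $\mathbf S=\mathbf L(I\otimes D)\mathbf L^\top$. The spectrum of $\mathbf S$ lies in $[1/\nu,\nu]$. The exploration data $(s_t)_{t\le3N}$ are centered Gaussian, and their covariance is a principal submatrix of $\mathbf S$.

For $j\ge0$, define
$$R_j=\sum_{i\ge0}L_{i+j}DL_i^\top,\qquad R_j^{(t)}=\sum_{0\le i<t}L_{i+j}DL_i^\top,\qquad \bar R_j=\sum_{0\le i<N}\Big(1-\frac iN\Big)L_{i+j}DL_i^\top .$$
The $(t+j,t)$ block of $\mathbf S$ is $R_j^{(t)}$, and $\mathbb E\hat R_j=\bar R_j$.

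**Bias.** For real filters $X,Y$, the matrices $\sum_iX_{i+j}DY_i^\top$ are Fourier coefficients of $XDY^*$. By Parseval's identity, their squared Frobenius norms sum to at most
$$\|D\|^2\min\Big\{\|X\|_\infty^2\sum_i\|Y_i\|_F^2,\ \|Y\|_\infty^2\sum_i\|X_i\|_F^2\Big\}.$$
Apply this three times:

- with $X=L$ and $Y_i=1_{i\ge t}L_i$;
- with $X=L$ and $Y_i=\min\{1,i/N\}L_i$;
- with $X_i=1_{i>n}L_i$ and $Y=L$.

Lemma 1 then gives
$$\sum_{j\ge0}\|R_j^{(t)}-R_j\|_F^2\lesssim\frac dt,\qquad \sum_{j\ge0}\|\bar R_j-R_j\|_F^2\lesssim\frac dN,\qquad \sum_{j>n}\|R_j\|_F^2\lesssim\frac dn.\tag{6}$$

**Fluctuation.** We use the Hanson–Wright inequality [17]. If $s$ is centered Gaussian with covariance at most $\nu I$ and $Q$ is a complex matrix, then with probability at least $1-4e^{-x}$,
$$|s^\top Qs-\mathbb Es^\top Qs|\le O(\nu)\big(\|Q\|_F\sqrt x+\|Q\|x\big).$$

Fix a scale $\ell$ and put $P(z)=\sum_{j=1}^{2\ell-1}(\hat R_j-\bar R_j)z^j$. For $|z|=1$ and unit vectors $a,b\in\mathbb C^{2m}$, the scalar $a^*P(z)b$ is a centered quadratic form in $s$. Its matrix has blocks $N^{-1}z^j\bar ab^\top$ at the positions $(t+j,t)$ with $t\le N$ and $1\le j<2\ell$. Hence $\|Q\|\le2\ell/N$ and $\|Q\|_F^2\le2\ell/N$.

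At the cost of a constant factor, we may restrict $a$ and $b$ to a $1/4$-net of size at most $9^{4m}$. By Bernstein's inequality for polynomials, we may likewise restrict $z$ to $16\ell$ equally spaced points. Take $x$ to be a large constant times $m\log(2T)$, and note that $\ell m/N=\ell/n\le1$. The same argument applies at lag $0$. A union bound shows that, with probability at least $1-T^{-4}$, at every scale,
$$\big\|[\hat R_{i+k-1}-\bar R_{i+k-1}]_{i,k\le\ell}\big\|\le\|P\|_\infty\lesssim\sqrt{\ell/n},\qquad \|\hat R_0-\bar R_0\|\lesssim n^{-1/2}.\tag{7}$$
We work on this event.

**Low-rank step.** With the realization from A.1, $\bar R_j=C'A'^{\,j-1}X$ for all $j\ge1$ and a fixed matrix $X$. So the Hankel matrix of $\bar R$ has rank at most $d$. The truncated matrix in Algorithm 2 differs from it by a matrix of rank at most $2d$. The norm of that difference is at most twice the error in (7), so its squared Frobenius norm is $\lesssim d\ell/n$.

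Each lag $j\in(\ell/2,\ell]$ is averaged over more than $\ell/2$ blocks. Therefore
$$\sum_{\ell/2<j\le\ell}\|\tilde R_j-\bar R_j\|_F^2\lesssim d/n.$$
Lag $0$ contributes $\lesssim m/n\le d/n$. Summing over the scales and using (6), we get
$$\sum_{j\ge0}\|\tilde R_j-R_j^{(t)}\|_F^2\lesssim d/n+d/t\qquad\text{for every }t .$$
Clipping eigenvalues is the Frobenius projection onto a convex set that contains $\mathbf S$. Summing over $t$ thus gives
$$\|\hat{\mathbf S}-\mathbf S\|_F^2\lesssim dT/n.\tag{8}$$

**Factorization.** The blocks of $\hat{\mathbf D}$ are Schur complements in principal submatrices of $\hat{\mathbf S}$, so their spectra lie in $[1/\nu,\nu]$. It follows that $\|\hat{\mathbf L}\|\le\nu$, whether or not (7) holds.

Put $X=\hat{\mathbf W}-\mathbf W$, which is strictly block lower triangular. Both $\hat{\mathbf W}\hat{\mathbf S}$ and $\mathbf W\mathbf S$ are block upper triangular, hence orthogonal to $X$. Thus
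$$\nu^{-1}\|X\|_F^2\le\langle X,X\hat{\mathbf S}\rangle=\langle X,\mathbf W(\mathbf S-\hat{\mathbf S})\rangle,$$
and (8) gives $\|X\|_F^2\lesssim dT/n$. The first bound of the lemma follows from $\hat{\mathbf L}-\mathbf L=-\hat{\mathbf L}X\mathbf L$.

For the second bound, each average in step 5 has at least $T-n\ge T/2$ terms. By Lemma 1,
$$\sum_{j=1}^{T-1}(n+j)\|\hat F_j-F_j\|_F^2\le\frac{4n}T\|X\|_F^2+2\sum_{j>n}j\|F_j\|_F^2\lesssim d.\qquad∎$$

### A.4 Proof of Lemma 4

Put $\delta_t=\hat e_t-e_t$ for $t>3N$, and $\delta_t=0$ otherwise. By (2), for $t>3N$ we have $\delta_t=\sum_j(F_j-\hat F_j)s_{t-j}$, with the estimates held before round $t$. In particular, $\delta_t$ is determined before $e_t$ is drawn.

Extend $\xi$ by zero after round $3N$. Write $e=e'+e''$, where $e'$ is supported on the first $3N$ rounds and $e''$ on the rest. As long as the projection has been inactive, $v=\xi+\hat{\mathbf M}(e''+\delta)$, and so
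$$s=s^0+\mathbf L(0,\hat{\mathbf M}\delta),\qquad s^0:=\mathbf L(e,\xi)+\mathbf L(0,\hat{\mathbf M}e'').\tag{9}$$

**The good event.** Let $\Omega$ be the intersection of the following events, each of probability at least $1-T^{-4}$.

1. The event of Lemma 3 holds.
2. For all $t$, $\|e_t\|^2\lesssim m$ and $\|s_t^0\|^2\lesssim m$.
3. For all $t$, $-2\sum_{i\le t}\langle\delta_i,e_i\rangle\le\frac12\sum_{i\le t}\|\delta_i\|^2+16\kappa\log T$.

For the second event, note that $\hat{\mathbf M}$ is independent of $e''$ and always has norm $\lesssim1$. The first summand of $s^0$ is centered Gaussian, and so is the second given $\hat{\mathbf M}$. Both covariances have norm $\lesssim1$. Gaussian tail bounds and a union bound over $t$ apply.

For the third event, apply Ville's inequality to the nonnegative supermartingale
$$\exp\Big(\frac1{4\kappa}\sum_{i\le t}\big(-2\langle\delta_i,e_i\rangle-\tfrac12\|\delta_i\|^2\big)\Big).$$

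**One update.** Define
$$\Psi_t=\sum_{j=1}^{T-1}(n+j)\|\hat F_j-F_j\|_F^2,\qquad q_t=\sum_{j=1}^{t-1}\frac{\|s_{t-j}\|^2}{n+j},\qquad \Delta_t=\sum_{i\le t}\|\delta_i\|^2,$$
where $\Psi_t$ is evaluated before round $t$. On $\Omega$ we have $\Psi_{3N+1}\lesssim d$. Expanding the update gives
$$\Psi_{t+1}=\Psi_t-2\eta\langle\delta_t,\delta_t+e_t\rangle+\eta^2q_t\|\delta_t+e_t\|^2.$$
If $\eta q_t\le1/2$, this implies
$$\|\delta_t\|^2\le\frac{\Psi_t-\Psi_{t+1}}\eta-2\langle\delta_t,e_t\rangle+2\eta q_t\|e_t\|^2.\tag{10}$$

**Closing the loop.** We show that there is a number $1\le\beta\lesssim1$, independent of $\Gamma$, such that on $\Omega$ and for every $t>3N$,
$$\eta q_t\le\tfrac12,\qquad \Delta_t\le\beta m^2n,\qquad\text{and the projection is inactive in round }t.$$
In the following estimates, the factors hidden by $\lesssim$ depend on neither $\beta$ nor $\Gamma$.

Suppose that the claim holds before round $t$. Then (9) holds through round $t-1$. By causality, the term $\mathbf L(0,\hat{\mathbf M}\delta)$ has squared norm $\lesssim\Delta_{t-1}$ over those rounds. Since $\sum_{j=1}^T(n+j)^{-1}\le\log(2T)$, we obtain
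$$q_t\lesssim m+\frac{\Delta_{t-1}}n,\qquad \sum_{i\le t}q_i\lesssim mT+\Delta_{t-1}.$$

First, by (4),
$$\eta q_t\lesssim\frac d{mn}+\frac{\beta d}n\le\frac{2\beta}\Gamma.\tag{11}$$

Second, provided that (11) yields $\eta q_t\le1/2$, we may sum (10) from round $3N+1$ to round $t$. The definition of $\Omega$ gives
$$\Delta_t\lesssim\frac d\eta+1+\eta m\,(mT+\beta m^2n)=m^2n+1+\frac{dT}n+\beta md.$$
By (4), $dT/n\le m^2n$ and $md\le m^2n/\Gamma$. So there is a number $1\le\beta_0\lesssim1$ with
$$\Delta_t\le\beta_0(1+\beta/\Gamma)\,m^2n.\tag{12}$$

Third, the action before projection is the last $m$ coordinates of $s_t^0$ plus $(\hat{\mathbf M}\delta)_t$. Its squared norm is $\lesssim m+\Delta_t$. If $\Delta_t\le\beta m^2n$, this is $\lesssim\beta mT$, because $mn\le T$.

Now fix $\beta=2\beta_0$, and then choose $c_0$ large enough. Then (11) gives $\eta q_t\le1/2$, and (12) gives $\Delta_t\le\beta m^2n$. The action has squared norm at most $\Gamma mT$, so the projection is inactive. This completes the induction. ∎

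## B Proof of Theorem 1

By Lemma 2(a), $\mathcal R_T\lesssim\mathbb E\|v-\mathbf M^*e\|^2$. If $3N>T$, then $v=0$ and this quantity is $\lesssim mT\le3m^2n$.

Otherwise, let $\Omega$ be the event from A.4. On $\Omega$,
$$v-\mathbf M^*e=\xi-\mathbf M^*e'+(\hat{\mathbf M}-\mathbf M^*)e''+\hat{\mathbf M}\delta.$$
The first two terms have expected squared norm $\lesssim mN=m^2n$. The last has squared norm $\lesssim m^2n$ on $\Omega$, by Lemma 4.

For the third term, enlarge $\Omega$ to the event of Lemma 3 and condition on the exploration data, which are independent of $e''$. Lemmas 2(b) and 3 give
$$\mathbb E\big[1_\Omega\|(\hat{\mathbf M}-\mathbf M^*)e''\|^2\big]\lesssim dT/n\le m^2n.$$

It remains to treat the complement of $\Omega$. The projection ensures that $\|v\|^2\le\|\xi\|^2+\Gamma mT^2$ always. Hence $(\mathbb E\|v-\mathbf M^*e\|^4)^{1/2}\lesssim\Gamma mT^2$. Since $\mathbb P(\Omega^c)\le3T^{-4}$, Cauchy–Schwarz bounds the contribution of $\Omega^c$ by $\lesssim\Gamma m\le m^2n$.

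In all cases $\mathcal R_T\lesssim m^2n$. Finally, (4) gives $m^2n\le2m\sqrt{dT}+2\Gamma m^2d$. ∎

## C Proof of Theorem 2

Let $K=0$ and $\Sigma=I$. Fix $H$ and put $w=He$. Given filters $G^1,\dots,G^k$ with zero constant term, let $G_\theta=\sum_i\theta_iG^i$. Let $\mathbf Z_\theta$ be the causal matrix defined by
$$(\mathbf Z_\theta w)_t=\mathbb E\big[(\mathbf G_\theta^\top w)_t\mid w_1,\dots,w_t\big].$$
It is linear in $\theta\in\mathbb R^k$. Both parts of the theorem follow from one lemma.

**Lemma 6.** *Let $V>0$, $b\in(0,1]$ and $g>0$ with $g^2\le b/1000$. Suppose that:*

*(i) for all $\theta\in\{\pm1\}^k$, we have $\|\mathbf G_\theta\|\le g$, $\|\mathbf Z_\theta\|\le g$ and $\mathbb E\|\mathbf Z_\theta w\|^2\le V$;*

*(ii) with probability at least $0.9$, $\|\mathbf Z_\vartheta w\|^2\ge bV\|\vartheta\|^2/k$ for all $\vartheta\in\mathbb R^k$;*

*(iii) for all $u$, $\sum_i\|\mathbf H^{-1}\mathbf G^iu\|^2\le k\|u\|^2/(1000V)$.*

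*Then every policy has $\mathcal R_T>bV/100$ on the system $y=G_\theta u+w$, for some $\theta\in\{\pm1\}^k$.*

*Proof.* Suppose that the regret is at most $bV/100$ for every $\theta$. For fixed $\theta$, the input $u_t$ depends only on $w_1,\dots,w_t$ and independent randomness. The expected cost is therefore
$$\mathbb E\|w\|^2-\mathbb E\|\mathbf Z_\theta w\|^2+\mathbb E\|u+\mathbf Z_\theta w\|^2+\mathbb E\|\mathbf G_\theta u\|^2.$$
A policy that knows $\theta$ can play $u=-\mathbf Z_\theta w$, for which the last two terms total at most $g^2V$. It follows that
$$\mathbb E\|u+\mathbf Z_\theta w\|^2\le0.011\,bV,\qquad \mathbb E\|u\|^2\le2V.\tag{13}$$

Let $\hat\theta$ minimize $\|u+\mathbf Z_{\theta'}y\|$ over $\theta'\in\{\pm1\}^k$. This is a function of the observed data. By (i), $\|\mathbf Z_{\theta'}(y-w)\|\le g^2\|u\|$ for every such $\theta'$. Hence
$$\|\mathbf Z_{\hat\theta-\theta}w\|\le2\|u+\mathbf Z_\theta w\|+2g^2\|u\|.$$
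Let $r$ be the fraction of signs that $\hat\theta$ gets wrong, so that $\|\hat\theta-\theta\|^2=4kr$. By (ii) and (13), for every $\theta$,
$$\mathbb Er\le0.1+0.022+4g^4/b<0.2.$$

Let $P_\theta$ be the law of the data, and let $\theta^{(i)}$ be $\theta$ with its $i$th sign flipped. By (2) and the chain rule,
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(i)}})=2\,\mathbb E_\theta\|\mathbf H^{-1}\mathbf G^iu\|^2.$$
By (iii) and (13), the average of this over $i$ is at most $0.004$. Pinsker's and Jensen's inequalities bound the average total variation distance by $0.05$.

For each pair $\theta,\theta^{(i)}$, the two probabilities of misjudging sign $i$ sum to at least one minus that pair's total variation distance. This is Assouad's argument. It shows that the average of $\mathbb Er$ over $\theta$ is at least $0.95/2$, a contradiction. ∎

**Part (a).** Let $\ell=\lfloor d/m\rfloor$, so that $d/2\le m\ell\le d$. Take $H=(1+z^\ell/2)I$. Let the $G^i$ be the $k=m^2\ell$ filters $\alpha z^jU$, where $1\le j\le\ell$ and $U$ ranges over the $m\times m$ matrix units. Set
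$$\alpha^4=\frac1{1000\,m\ell T},\qquad g=\alpha d,\qquad V=\frac{\alpha^2kT}4,\qquad b=\frac14 .$$
Since $g^4\le d^3/(500T)$, we have $g^2\le b/1000$ when $c_2$ is large.

The filter $(H\ \ G_\theta)$ is a polynomial of degree $\ell$ with $m$ rows, so its order is at most $m\ell$. Also $\|H\|_\infty\le3/2$, $\|H^{-1}\|_\infty\le2$ and $\sum_j\|(G_\theta)_j\|\le\alpha m\ell\le g$. Thus H1–H2 hold with $\kappa=2$.

We have $w_{t+j}=e_{t+j}+\frac12e_{t+j-\ell}$. Therefore
$$(\mathbf Z_\theta w)_t=\frac12\sum_{j=1}^{\min\{\ell,T-t\}}(G_\theta)_j^\top e_{t+j-\ell}.$$
Together with $\|e\|\le2\|w\|$, this gives (i).

For (ii), keep only the $T'\ge T/2$ rounds with $\ell\le t\le T-\ell$. Let $\Xi$ be the sum, over these rounds, of the outer products of $(e_{t+1-\ell},\dots,e_t)\in\mathbb R^{m\ell}$. Each entry of $\Xi-T'I$ is a sum of $T'$ uncorrelated centered terms of variance at most $2$. So $\mathbb E\|\Xi-T'I\|_F^2\le2d^2T'$. By Markov's inequality, $\Xi\succeq(T/4)I$ with probability at least $1-16d^2/T\ge0.9$. On that event,
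$$\|\mathbf Z_\vartheta w\|^2\ge\alpha^2T\|\vartheta\|^2/16=bV\|\vartheta\|^2/k.$$

For (iii),
$$\sum_i\|\mathbf H^{-1}\mathbf G^iu\|^2\le4\alpha^2m\ell\|u\|^2=k\|u\|^2/(1000V).$$
Lemma 6 applies, and $V=m\sqrt{m\ell T}/(4\sqrt{1000})$ is at least a constant times $m\sqrt{dT}$.

**Part (b).** Let $a=(\kappa-1)^{-2}\in[1/T,1/4]$. Put $\gamma=1-a$ and $\gamma'=\gamma-\sqrt a\in(0,1)$. Take $k=1$ and
$$H=1+\frac{\sqrt a\,z}{1-\gamma z},\qquad G^1=\frac{ga\,z}{1-\gamma z},\qquad g^2=\frac{10^{-9}}{\sqrt{aT}},\qquad V=g^2T,\qquad b=10^{-6}.$$
Then $g^2\le b/1000$. The system has order one, $\|H\|_\infty=\kappa$ and $\|G^1\|_\infty=g$. Moreover,
$$H^{-1}=1-\frac{\sqrt a\,z}{1-\gamma'z},\qquad H^{-1}G^1=\frac{ga\,z}{1-\gamma'z}$$
have gains at most $2$ and $g\sqrt a$. This verifies H1–H2, and also (iii), since $g^4aT\le10^{-3}$. The policy $u=0$ costs at most $\sum_jH_j^2=1+1/(2-a)\le2$ per round.

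Let $p_t=\sqrt a\sum_{i=0}^{t-1}\gamma^ie_{t-i}$, so that $\mathbb E[w_{t+j}\mid w_1,\dots,w_t]=\gamma^{j-1}p_t$. The sequence $p$ is obtained from $w$ by the filter $\sqrt a/(1-\gamma'z)$, whose gain is at most $1$. Summing geometric series gives
$$(\mathbf Z_1w)_t=g\,\frac{1-\gamma^{2(T-t)}}{2-a}\,p_t,\qquad \mathbb Ep_t^2=\frac{1-\gamma^{2t}}{2-a}.$$
Both fractions are at most $1$, which gives (i). Both are at least $1/6$ when $T/4\le t\le3T/4$, and there are at least $T/4$ such rounds. Hence $\mathbb E\|\mathbf Z_1w\|^2\ge V/864$.

A nonnegative quadratic form $X$ in centered Gaussians with $\mathbb EX=1$ satisfies $\mathbb Ee^{-\lambda X}\le(1+2\lambda)^{-1/2}$ for $\lambda>0$. Markov's inequality with $\lambda=1/(2\varepsilon)$ gives $\mathbb P(X\le\varepsilon)\le\sqrt{e\varepsilon}$. Taking $\varepsilon=1/300$ proves (ii).

Lemma 6 now gives regret at least $bV/100$, which is a constant times $\sqrt{T/a}=(\kappa-1)\sqrt T$. ∎

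## D Proof of Lemma 5

Average the identity $S=H\Sigma H^*$ over the unit circle. Since $H_0=I$, this gives $\Sigma\preceq\sum_jH_j\Sigma H_j^\top\preceq\kappa I$.

Likewise, $\Sigma=H^{-1}SH^{-*}\succeq\kappa^{-1}H^{-1}H^{-*}$ on the circle. The constant term of $H^{-1}$ is $I$, so averaging gives $\Sigma\succeq\kappa^{-1}I$.

On the circle we then have $HH^*\preceq\kappa S\preceq\kappa^2I$ and $H^{-1}H^{-*}\preceq\kappa\Sigma\preceq\kappa^2I$. Both filters are stable, so the maximum principle extends these bounds to the disc. ∎
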